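# Nonlinear Meta-learning: Optimal Rates Before Saturation, and Gains After It

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning uses $N$ related regression tasks, each with about $n$ samples, to find a representation in which a new task is easy. Suppose the regression functions span an $s$-dimensional subspace of a reproducing kernel Hilbert space. Meunier, Li, Gretton and Kpotufe bounded the cost of learning this subspace by $(nN)^{-r/(2r+1+p)}$, where $r\le1$ measures smoothness and $p$ measures capacity. Their bound stops improving once $N$ exceeds a power of $n$.

We keep their assumptions, which allow the tasks to have unrelated input distributions. For every $r>0$ we obtain the faster rate $(nN)^{-r/(2r+1)}$ and prove it minimax optimal. It holds down to the level $(\log n/n)^{r/\alpha}$, where $\alpha$ is the embedding exponent. We then show that this level can be passed: further tasks reduce the error polynomially in $N$, until it is exponentially small in $n$. The exponent of $N$ in this second phase is of order $1/s$, and a lower bound shows that this order is correct.

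## 1 Introduction

A representation learned from many tasks is useful if a new task can be solved in it from few samples. The basic statistical question is how its quality depends on the number $N$ of source tasks and the number $n$ of samples in each.

Meunier et al. (2023) study this question for nonlinear representations. In their model all regression functions lie in an unknown $s$-dimensional subspace $\mathcal H_s$ of a reproducing kernel Hilbert space (RKHS), and each task has its own input distribution. With $n_T$ target samples, their main result bounds the target $L_2$ error, up to logarithms, by

$$
\sqrt{\frac s{n_T}}+(nN)^{-\frac r{2r+1+p}}+\varphi_n,\qquad
\varphi_n=\begin{cases}n^{-r/\alpha},&0<r\le1/2,\\ n^{-r/(1+p)},&1/2<r\le1.\end{cases}\tag{1}
$$

The exponents $r$ and $0<p\le\alpha\le1$ are recalled in Section 4.1. The term $\varphi_n$ is the bias of the task-wise estimates, and it makes the bound *saturate* in $N$. For $N\gtrsim e^n$ they obtain only $n^{-r/2}$. They leave that regime open, together with the question of lower bounds.

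We improve (1) in two ways and complement both with lower bounds.

First, *the capacity exponent $p$ can be removed*. The bound (1) passes through the angle between $\mathcal H_s$ and its estimate, which accumulates noise from every direction of the RKHS. A target distribution sees only a weighted average of these directions. We construct a representation whose noise is small in each fixed direction. It gives the rate $(nN)^{-r/(2r+1)}+(\log n/n)^{r/\alpha}$ for all $r>0$ and all $N$, in polynomial time.

Second, *saturation can be overcome*. Regularization bias survives ordinary averaging over tasks, but suitable determinant weights allow much weaker regularization than any single task can support. These weights are usable only in low dimension, so we apply them to pairs of candidate subspaces. The resulting error falls below $n^{-r/\alpha}$ by a power of $N$, and is at most $Ce^{-cn}$ when $N\ge e^n$.

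Table 1 summarizes the results, with $N_0=n^{(2r+1)/\alpha-1}$, $N_1=n^{(2r+2)/\alpha}$ and $\rho=\min(r,1/2)$.

| Number of tasks | Meunier et al. | Upper bound here | Lower bound here |
|---|---|---|---|
| $N\le N_0$ | $(nN)^{-\frac r{2r+1+p}}+\varphi_n$ | $(nN)^{-\frac r{2r+1}}$ | $(nN)^{-\frac r{2r+1}}$ |
| $N_0\le N\le N_1$ | $(nN)^{-\frac r{2r+1+p}}+\varphi_n$ | $n^{-\frac r\alpha}$ | $n^{-\frac r\alpha}(N_0/N)^{\frac r{2r+1+(s-1)\alpha}}$ |
| $N_1\le N\le e^{cn}$ | $\varphi_n$ | $n^{-\frac r\alpha}(N_1/N)^{\frac\rho{4s+3}}$ | as in the row above |
| $N\ge e^n$ | $n^{-r/2}$ | $e^{-cn}$ | $e^{-Cn}$ if $s\ge3$ |

*Table 1: Error contributed by the learned representation. Constants and logarithms are omitted.*

### Related Work

For linear representations, rates were obtained by Kong et al. (2020), Du et al. (2021) and Tripuraneni et al. (2021), and refined by Niu et al. (2024). Cai, Chakraborty and Kpotufe (2026) find the sharp dependence on the weakest task direction in several parametric models. These works treat finite-dimensional designs that are well conditioned or comparable across tasks. Aliakbarpour et al. (2024) show, for halfspaces, that about $s$ samples per task can suffice. A similar count, applied to rare inputs, drives our lower bound.

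For nonlinear representations, Maurer et al. (2016) bound the risk on average over tasks. Du et al. (2021) and Zhang et al. (2024) analyze empirical risk minimization when the source inputs equal or cover the target inputs. The closest work is Meunier et al. (2023), which requires no coverage. We take from it the model, the data splitting, and the under-regularization of each task (see also Zhang et al., 2015). We know of no later improvement of (1) under its assumptions.

Several of our tools are borrowed. The task-wise estimator is a stochastic form of iterated Tikhonov regularization, related to bias-corrected ridge regression (Guo et al., 2017). Correcting an estimated inverse with fresh samples appears in Robins et al. (2008) and Agarwal et al. (2017). That one linear functional is easier to estimate than the whole function is familiar from inverse problems (Cai and Hall, 2006). Determinantal averaging is due to Dereziński and Mahoney (2019), and its Poisson form to Dereziński et al. (2020). Selection by pairwise comparison is in the spirit of Birgé (2006). The lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2019).

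## 2 Background & Notations

**Function Spaces & Basic Operators.** Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable feature map $\phi$, scaled so that $\|\phi(x)\|\le1$. We write $\|\cdot\|$ for the Hilbert and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. A task is a distribution $\mu_i$ on $\mathcal X\times\mathbb R$. Its regression function is $f_i$, its covariance is $\Sigma_i=\mathbb E_{\mu_i}[\phi(X)\otimes\phi(X)]$, and $\Sigma_{i,\lambda}=\Sigma_i+\lambda I$. The index $T$ denotes the target.

**Further Notations.** For a random vector $Z$, put $\|Z\|_w=\sup_{\|u\|\le1}(\mathbb E\langle u,Z\rangle^2)^{1/2}$. This is a norm, and $\|AZ\|_w\le\|A\|\|Z\|_w$ for deterministic $A$. Minimum and maximum are $\wedge$ and $\vee$, and $n\ge2$ throughout. Unless stated otherwise, positive constants $c,C$ depend only on the parameters of Assumptions 3–5.

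## 3 Nonlinear Meta-learning

### 3.1 Population Set-up

**Assumption 1.** The functions $f_1,\dots,f_N,f_T$ lie in a subspace $\mathcal H_s\subset\mathcal H$ of dimension $s$, with orthogonal projection $P$.

**Assumption 2 (Source Richness).** The $s$-th eigenvalue of $C_N=N^{-1}\sum_if_i\otimes f_i$ is at least $\gamma>0$.

Pre-training returns a subspace $\hat{\mathcal H}$ of dimension at most $s$. Let $\hat P$ be its projection and $\hat P_\perp=I-\hat P$. We measure the *transfer error* of $\hat{\mathcal H}$ and the excess risk of a predictor by

$$
\mathcal A(\hat{\mathcal H})=\inf_{h\in\hat{\mathcal H}}\|h-f_T\|_{L_2(\mu_T)},\qquad \mathcal E(\hat f_T)=\|\hat f_T-f_T\|_{L_2(\mu_T)}.
$$

Always $\mathcal A(\hat{\mathcal H})\le\|f_T\|\,\|\hat P_\perp P\|$.

### 3.2 Learning Set-up

Each source task supplies $2n$ i.i.d. observations and the target supplies $n_T$, all independent. Fix $\lambda>0$ and an integer $L\ge1$. With $r$ as in Assumption 5, let $m=\lceil r\rceil$ and $\rho=r\wedge\frac12$.

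**Source Tasks: task-wise estimates.** From the first $n$ observations of task $i$, compute the empirical covariance $S_i$ and

$$
M_i=S_i+\lambda I,\qquad \tilde f_i=(S_i+\nu I)^{-1}\frac1n\sum_{j\le n}y_{ij}\phi(x_{ij}),\qquad \nu=(L/n)^{\frac1{2\rho+2}}.
$$

We call $\tilde f_i$ the pilot. On the second half, run $m$ rounds of $L$ steps. The first round starts at $h_0=0$, and each later round starts at the output of the previous one. Step $k$ takes a fresh batch of $n_k$ observations and sets

$$
h_k=h_{k-1}+M_i^{-1}\Big[\frac1{n_k}\sum_{(x,y)}(y-h_{k-1}(x))\phi(x)-\lambda(h_{k-1}-h_0)\Big],\quad n_k=\Big\lfloor\frac n{4m}\Big(\frac1L+2^{k-L-1}\Big)\Big\rfloor.\tag{2}
$$

The last iterate is $\hat f_i$. The batches use at most $n/2$ observations.

**Source Tasks: spectral pre-training.** View $\tilde F=N^{-1/2}[\tilde f_1,\dots,\tilde f_N]$ as an operator $\mathbb R^N\to\mathcal H$, and define $\hat F$ and $F$ likewise from the $\hat f_i$ and $f_i$. Let $V\in\mathbb R^{N\times s}$ hold the top $s$ orthonormal eigenvectors of $\tilde F^*\tilde F$, and set

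$$
\hat{\mathcal H}=\operatorname{ran}(\hat FV).\tag{3}
$$

If $N>\bar N=\lceil nN_1\rceil$, we first keep a uniformly random subset of $\bar N$ tasks.

**Source Tasks: determinantal pre-training.** This second procedure is meant for $N\ge N_1$. Fix $t\in(0,1]$, and let $\lambda'=t\lambda$, $d=2s\wedge\dim\mathcal H$ and $\eta=\sqrt\gamma/32$.

Choose a maximal set of pilots at pairwise distance greater than $3\eta$, and assign each task to a chosen pilot within $3\eta$ of its own. If this gives $k$ clusters, retain those with at least $N\gamma/(4R^2k)$ tasks, where $R$ is the bound in Assumption 5.

Each task has $n'=\lfloor n/2\rfloor$ unused observations. Let $\bar n=n'/4$, draw independent $J_i\sim\mathrm{Poisson}(\bar n)$, and sum over the first $J_i\wedge n'$ of them to form

$$
S_i'=\frac1{\bar n}\sum\phi(x)\otimes\phi(x),\qquad b_i'=\frac1{\bar n}\sum y\,\phi(x).
$$

For $W:\mathbb R^d\to\mathcal H$ with $\|W\|\le1$ and a retained cluster $\mathcal I$, define

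$$
w_i(W)=\frac{\det(W^*S_i'W+\lambda'I)}{\det(W^*S_iW+\lambda I)},\qquad a_i(W)=(W^*S_i'W+\lambda'I)^{-1}W^*(b_i'+\lambda'\hat f_i),
$$

$$
\hat g_{\mathcal I}(W)=W\,\frac{\sum_{i\in\mathcal I}w_i(W)a_i(W)}{\sum_{i\in\mathcal I}w_i(W)},\qquad \Psi(U)=\sup_W\max_{\mathcal I}\operatorname{dist}(\hat g_{\mathcal I}(W),U).\tag{4}
$$

Here $U$ is an $s$-dimensional subspace, and the supremum is over isometries $W$ whose range contains $U$. We output any $\hat{\mathcal H}$ with $\Psi(\hat{\mathcal H})\le\inf\Psi+\lambda^rt^\rho$. Since $\Psi$ is continuous, this choice can be made measurably from a countable dense family.

**Target Task: inference.** Let $\hat f_T$ be the minimum-norm least squares fit in $\hat{\mathcal H}$, clipped to $[-1,1]$.

### 3.3 Instantiation in Data Space

If $\Phi_i$ has the first $n$ feature vectors of task $i$ as columns, then

$$
M_i^{-1}=\lambda^{-1}\big(I-\Phi_i(\Phi_i^*\Phi_i+n\lambda I)^{-1}\Phi_i^*\big).
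$$

Every iterate in (2) is therefore a kernel expansion on the task's own inputs, computed from Gram matrices. The learned representation is $x\mapsto V^\top(\hat f_1(x),\dots,\hat f_N(x))^\top$, so (3) runs in polynomial time. We make no computational claim for (4).

## 4 Main Results

### 4.1 Regularity Assumptions

These are the conditions of Meunier et al. (2023), with the kernel and responses rescaled and without the restriction $r\le1$. Let $\lambda_{i,j}$ be the nonzero eigenvalues of $\Sigma_i$, and $e_{i,j}$ the eigenfunctions normalized in $L_2(\mu_i)$. The index $i$ ranges over source tasks.

**Assumption 3.** For some $p\in(0,1]$ and $c_0>0$, $\lambda_{i,j}\le c_0j^{-1/p}$.

**Assumption 4.** For some $\alpha\in[p,1]$ and $k_\alpha>0$, $\sum_j\lambda_{i,j}^\alpha e_{i,j}(x)^2\le k_\alpha^2$ for $\mu_i$-almost all $x$.

**Assumption 5.** For some $r,R>0$, $f_i=\Sigma_i^rg_i$ with $\|g_i\|\le R$. We take $R$ large enough that also $\|f_T\|\le R$.

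**Assumption 6.** In every source and target task, $|Y|\le1$.

In particular, $\|f_i\|\le R$ and $s\gamma\le R^2$. By Lemmas 11 and 13 of Fischer and Steinwart (2020),

$$
\operatorname{tr}(\Sigma_i\Sigma_{i,\lambda}^{-1})\le C\lambda^{-p},\qquad \|\Sigma_{i,\lambda}^{-1/2}\phi(x)\|^2\le k_\alpha^2\lambda^{-\alpha}\quad\mu_i\text{-a.s.}\tag{5}
$$

### 4.2 Main Theorems

Assumptions 1–6 are in force throughout. For $|Y|\le1$ and any design in $\mathbb R^s$, the expected squared loss of clipped least squares exceeds that of the best linear predictor by at most $8s/(n_T+1)$ (Mourtada et al., 2021, Theorem 1). Conditioning on the source data gives

$$
\mathbb E\,\mathcal E(\hat f_T)\le\sqrt{8s/n_T}+\mathbb E\,\mathcal A(\hat{\mathcal H}).\tag{6}
$$

It remains to study pre-training. Call $(\lambda,L)$ *admissible* if $2^{-L}\le\lambda\le1$ and $n\lambda^\alpha\ge C_0L$, where $C_0$ is a sufficiently large constant.

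**Proposition 1.** *Let $(\lambda,L)$ be admissible. There is an event $\mathcal G$, determined by the first halves and of probability at least $1-4Ne^{-L}$, on which, for all $i$,*

$$
\tfrac45\Sigma_{i,\lambda}\preceq M_i\preceq\tfrac65\Sigma_{i,\lambda},\qquad \|\tilde f_i-f_i\|\le C(L/n)^{\frac\rho{2\rho+2}}.\tag{7}
$$

*Let $T_i=\lambda\Sigma_{i,\lambda}^{-1}$. Conditionally on first halves satisfying the first relation in (7),*

$$
\|\mathbb E\hat f_i-f_i+T_i^mf_i\|\le C2^{-L},\qquad\|T_i^mf_i\|\le R\lambda^r,\tag{8}
$$

$$
\|\hat f_i-\mathbb E\hat f_i\|_w^2\le\frac C{n\lambda},\qquad\mathbb E\|\hat f_i-\mathbb E\hat f_i\|^2\le\frac C{n\lambda^{1+p}}.\tag{9}
$$

**Theorem 1.** *Let $L=\lceil C_1\log n\rceil$ for a sufficiently large constant $C_1$, and let $\lambda_n=(C_0L/n)^{1/\alpha}$. Suppose $n/\log n\ge C\gamma^{-1-1/\rho}$. For every $N$ and every $\lambda\in[\lambda_n,1]$, the estimator (3) satisfies*

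$$
\mathbb E\,\mathcal A(\hat{\mathcal H})^2\le\frac C\gamma\Big(\lambda^{2r}+\frac1{nN\lambda}\Big),\qquad \mathbb E\|\hat P_\perp P\|^2\le\frac C\gamma\Big(\lambda^{2r}+\frac s{nN\lambda^{1+p}}\Big).
$$

*Moreover, the estimator $\hat C$ defined in Appendix A.2 satisfies*

$$
\mathbb E\|\hat C-C_N\|_{HS}^2\le C\Big(\lambda^{2r}+\frac1{nN\lambda^{1+p}}\Big).
$$

The last bound is the counterpart of Theorem 2 in Meunier et al. (2023). It holds for all $r$ and $N$, has no logarithm in the variance, and does not need $n\gtrsim\lambda^{-1-p}$ when $r>1/2$. The first bound has no counterpart there. Together with (6), it gives the following rate.

**Corollary 1.** *Under the conditions of Theorem 1, the choice $\lambda=(nN)^{-1/(2r+1)}\vee\lambda_n$ gives*

$$
\mathbb E\,\mathcal E(\hat f_T)\le\sqrt{\frac{8s}{n_T}}+\frac C{\sqrt\gamma}\Big\{(nN)^{-\frac r{2r+1}}+\Big(\frac{\log n}n\Big)^{\frac r\alpha}\Big\}.
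$$

The next theorem goes below the last term.

**Theorem 2.** *Let $N\ge N_1=n^{(2r+2)/\alpha}$. With the tuning in Appendix A.3, the estimator (4) satisfies*

$$
\mathbb E\|\hat P_\perp P\|\le C\Big(\frac{\log N}n\Big)^{\frac r\alpha}\Big(\frac{N_1}N\Big)^{\frac\rho{4s+3}}+Ce^{-cn},
$$

*where $c,C$ also depend on $s$ and $\gamma$. Hence $\mathbb E\,\mathcal E(\hat f_T)$ is at most $\sqrt{8s/n_T}$ plus $R$ times this bound.*

For the lower bounds, take the linear kernel on the unit ball of $\ell_2$. Let $\mathcal P$ be the class of problems satisfying Assumptions 1–6 with $c_0=4^{1/p}$, $k_\alpha^2=6$ and $R=6^r$. Put

$$
\varepsilon_s=(nN)^{-\frac r{2r+1}}\vee(n^sN)^{-\frac r{2r+1+(s-1)\alpha}}.
$$

**Theorem 3.** *Let $N\ge2s$ and $\gamma\le1/(128s)$. The following hold with constants depending only on $r,p,\alpha,s$.*

*(a) Every estimator $\hat{\mathcal H}$ of dimension at most $s$, computed from the source data, has*

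$$
\sup_{\mathcal P}\mathbb E\,\mathcal A(\hat{\mathcal H})\ge c\,(1\wedge\varepsilon_s/\sqrt\gamma).
$$

*If $s\ge3$, this supremum is also at least $e^{-Cn}$, however large $N$ is.*

*(b) For every integer $D\ge s$ there is $c_D>0$ such that every predictor $\hat f_T$, computed in any way from the source and target data, has*

$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f_T)\ge\min\big\{\tfrac1{32}\sqrt{D/n_T},\ c_D\varepsilon_s\big\}.
$$

*(c) For all estimators based on the source data, both $\sup_{\mathcal P}\mathbb E\|\hat P_\perp P\|$ and $\sup_{\mathcal P}\mathbb E\|\hat C-C_N\|_{HS}$ are at least $c(nN)^{-r/(2r+1+p)}$. If $s\ge2$, the second is also at least $c\,n^{-r/\alpha}(\log N)^{-1-2r/\alpha}$.*

**Remark 1 (Optimality).** Suppose $N\le N_0(\log n)^{-(2r+1)/\alpha}$. Then Theorems 1 and 3(a) identify the minimax transfer error as $\gamma^{-1/2}(nN)^{-r/(2r+1)}$, up to constants depending on $s$. For $N=n^a$ with any fixed $a$, the exponent of $n$ in $\varepsilon_s$ tends to that of Corollary 1 as $s\to\infty$. So Corollary 1 has the best exponent valid for all $s$, and the order $1/s$ in Theorem 2 cannot be improved.

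**Remark 2 (Limits of the earlier route).** Part (c) shows that any argument through $\|\hat P_\perp P\|$ must pay for $p$. Together with Theorem 1, it also shows that for each $s\ge2$ the minimax rate for $C_N$ is $(nN)^{-r/(2r+1+p)}+n^{-r/\alpha}$, up to powers of $\log(nN)$. Thus estimating $C_N$ does saturate, while estimating its range keeps improving polynomially in $N$.

**Remark 3 (High probability).** To obtain confidence $1-2e^{-\tau}$, run the procedure on $\lceil\tau\rceil$ disjoint portions of every sample and select a predictor on held-out target data. By Markov's inequality, some run is within a factor $e$ of its bound with probability at least $1-e^{-\tau}$. By Bernstein's inequality, selection costs a constant factor and an additive $O(\sqrt{\tau/n_T})$.

**Regimes of Gain.** Fix $s$ and $\gamma$, and let $n_T=n$. Up to logarithms, (1) reaches the parametric rate $n^{-1/2}$ when $N\gtrsim n^{(1+p)/(2r)}$, and only for $r\in[\frac\alpha2,\frac12]\cup[\frac{1+p}2,1]$. Since $D$ is arbitrary in Theorem 3(b), no procedure reaches that rate unless $\varepsilon_s=O(n^{-1/2})$. This gives two cases.

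- If $r>\alpha/2$, then $N\gtrsim n^{1/(2r)}$ is necessary and, by Corollary 1, sufficient.
- If $r\le\alpha/2$ and $N=n^a$, then $a\ge\frac1{2r}+(s-1)(\frac\alpha{2r}-1)$ is necessary. By Theorem 2, $a>\frac{2r+2}\alpha+\frac{4s+3}\alpha(\frac\alpha{2r}-1)$ is sufficient.

Polynomially many tasks therefore give the parametric rate for every $r>0$. For $r<\alpha/2$, the required degree grows linearly in $s$.

**Example 1.** The simulations of Meunier et al. use $p=r=1/2$ and $\alpha$ arbitrarily close to $1/2$. For these values the rate before saturation improves from $(nN)^{-1/5}$ to $(nN)^{-1/4}$. The number of tasks needed for the parametric rate drops from $n^{3/2}$ to $n$.

## 5 Analysis Outline

For Theorem 1, the columns of $FV$ lie in $\mathcal H_s$ whatever $V$ is. The pilots therefore only have to make $FV$ well conditioned, and their error does not enter the rate. Given $V$, each learned feature is a linear combination of independent estimates. Its variance at a point is controlled by the first bound in (9), which does not involve $p$.

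For Theorem 2, suppose the range of $W$ contains $\mathcal H_s$. After weighting by $w_i$, the mean of the ridge estimate $a_i$ is exactly a population ridge solution, however small $\lambda'$ is. The price is a factor $t^{-d}$ in the fluctuations. The mean weights differ between tasks, so we normalize within clusters to preserve richness. Any two candidate subspaces fit inside one $W$, which allows (4) to compare them.

For Theorem 3, we place the information on inputs that a task rarely sees. Matched priors make a task uninformative unless it sees at least $s$ of them.

## 6 Conclusion

Before saturation, the minimax cost of learning a shared RKHS subspace for prediction is $(nN)^{-r/(2r+1)}$. Beyond that point additional tasks still help, at a polynomial rate with exponent of order $1/s$.

Some questions remain. For fixed $s$ and $N>N_0$ our exponents do not match exactly. For $r\le1/2$ and $n^{(2r+1+p)/\alpha-1}\le N\le N_1$, our rate in $n$ and $N$ improves on (1) only by logarithms. Our tuning uses the parameters in the assumptions, and we have no efficient algorithm for Theorem 2. Finally, the lower bounds concern the class defined by the assumptions, and particular kernels may allow faster rates.

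# Appendix

Appendix A proves the main results. It uses the auxiliary results of Appendix B and the concentration inequalities of Appendix C.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

Drop the task index. The first relation in (7) follows from Lemma 4.

For the second we follow Smale and Zhou (2007). Let $f_\nu=\Sigma_\nu^{-1}\Sigma f$, so that $\|f_\nu-f\|\le R\nu^\rho$. Then $(S+\nu I)(\tilde f-f_\nu)$ is the centered average of the vectors $(y_j-f_\nu(x_j))\phi(x_j)$, each of norm at most $1+R$. By (12), with probability at least $1-2e^{-L}$,

$$
\|\tilde f-f_\nu\|\le C\nu^{-1}\sqrt{L/n}=C\nu^\rho.
$$

A union bound gives $\mathcal G$.

**The recursion.** Condition on the first half, and put

$$
B=I-M^{-1/2}\Sigma_\lambda M^{-1/2},\qquad G=M^{-1/2}\Sigma M^{-1/2}.
$$

By (5) and (7), $\|B\|\le1/4$, $\|G\|\le5/4$, $\operatorname{tr}G\le C\lambda^{-p}$, and $\|M^{-1/2}\phi(x)\|^2\le C\lambda^{-\alpha}$ almost surely. Within a round let $u_k=M^{1/2}(h_k-f)$. Then (2) reads

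$$
u_k=Bu_{k-1}+\lambda M^{-1}u_0+\zeta_k,
$$

where $\zeta_k$ is the batch average of $(y-h_{k-1}(x))M^{-1/2}\phi(x)$ minus its conditional mean. The $\zeta_k$ are martingale differences.

A fresh observation is independent of $h_{k-1}$, and $h_{k-1}(x)-f(x)=\langle u_{k-1},M^{-1/2}\phi(x)\rangle$. Hence

$$
\mathbb E[(y-h_{k-1}(x))^2\mid x]\le\sigma_k^2:=1+C\lambda^{-\alpha}\|u_{k-1}\|_w^2,\qquad\mathbb E[\zeta_k\otimes\zeta_k]\preceq\frac{\sigma_k^2}{n_k}G.
$$

**Stability.** We have $n_k\ge cn/L\ge cC_0\lambda^{-\alpha}$. For large $C_0$ this gives $\|\zeta_k\|_w\le\frac14(\lambda^{\alpha/2}+\|u_{k-1}\|_w)$, and therefore

$$
\|u_k\|_w\le2^{-k}\|u_0\|_w+2\|\lambda M^{-1}u_0\|_w+\lambda^{\alpha/2}.
$$

In the first round $u_0=-M^{1/2}f$, so $\|u_0\|\le2R$ and $\|\lambda M^{-1}u_0\|\le R\sqrt\lambda$. Since $2^{-L}\le\lambda$, that round ends with $\|u_L\|_w\le C\lambda^{\alpha/2}$. Since $\|\lambda M^{-1}\|\le1$, a bound of the same form holds throughout the other $m-1$ rounds. Thus in every round $\sigma_k^2\le C(1+4^{-k}\lambda^{-\alpha})$.

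**One round.** Let $\tilde T=M^{1/2}TM^{-1/2}=(I-B)^{-1}\lambda M^{-1}$. As $T$ commutes with $\Sigma_\lambda$, (7) gives $\|\tilde T\|\le\sqrt{3/2}$. Solving the recursion,

$$
u_L=Au_0+\xi,\qquad A=\tilde T+B^L(I-\tilde T),\qquad\xi=\sum_{k=1}^LB^{L-k}\zeta_k.
$$

Using $n_k\ge cn2^{k-L}$,

$$
\sum_k16^{k-L}\frac{\sigma_k^2}{n_k}\le\frac Cn\sum_k8^{k-L}(1+4^{-k}\lambda^{-\alpha})\le\frac Cn(1+4^{-L}\lambda^{-\alpha})\le\frac Cn.
$$

Orthogonality of martingale differences now gives $\|\xi\|_w^2\le C/n$ and $\mathbb E\|\xi\|^2\le C\lambda^{-p}/n$.

**All rounds.** Writing $\xi^{(l)}$ for the noise of round $l$,

$$
\hat f-f=-M^{-1/2}A^mM^{1/2}f+M^{-1/2}\sum_{l=1}^mA^{m-l}\xi^{(l)}.
$$

The sum is centered, $\|A\|\le2$ and $\|M^{-1/2}\|\le\lambda^{-1/2}$, which proves (9). Also $\|A^m-\tilde T^m\|\le C4^{-L}$ and $4^{-L}\lambda^{-1/2}\le2^{-L}$, which proves the first part of (8). The second part follows from $x^r(\lambda/(x+\lambda))^m\le\lambda^r$ for $x\ge0$. ∎

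### A.2 Proof of Theorem 1

First let $N\le\bar N$. Since $\lambda\ge n^{-1/\alpha}$, a large $C_1$ ensures that $(\lambda,L)$ is admissible, $2^{-L}\le\lambda^r$, and $\mathbb P(\mathcal G^c)\le\lambda^{2r}$. All three losses are bounded by constants and $\gamma\le R^2$, so the contribution of $\mathcal G^c$ is absorbed in the bounds. Condition on first halves in $\mathcal G$.

The lower bound on $n$ gives $\|\tilde F-F\|\le\sqrt\gamma/4$. Since $FF^*=C_N$, Weyl's inequality for singular values yields

$$
\sigma_s(FV)\ge\sigma_s(\tilde FV)-\sqrt\gamma/4=\sigma_s(\tilde F)-\sqrt\gamma/4\ge\sqrt\gamma/2.
$$

So every $f\in\mathcal H_s$ equals $FV\theta$ for some $\theta$ with $\|\theta\|\le2\|f\|/\sqrt\gamma$. By (8), $\|\mathbb E\hat F-F\|\le C\lambda^r$.

**Transfer error.** Write $f_T=Fv$ with $v=V\theta$, and let $h=\hat Fv\in\hat{\mathcal H}$. The $\hat f_i$ are conditionally independent. For every $x\in\mathcal X$, therefore,

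$$
\mathbb E(h(x)-f_T(x))^2\le C\lambda^{2r}\|v\|^2+\frac1N\sum_iv_i^2\|\hat f_i-\mathbb E\hat f_i\|_w^2\le\frac C\gamma\Big(\lambda^{2r}+\frac1{nN\lambda}\Big).
$$

Integrating over $\mu_T$ gives the first bound.

**Subspace error.** The same representation gives $\|\hat P_\perp P\|\le2\gamma^{-1/2}\|(\hat F-F)V\|$. By (9),

$$
\mathbb E\|(\hat F-\mathbb E\hat F)V\|_{HS}^2\le\frac{Cs}{nN\lambda^{1+p}},
$$

and the second bound follows.

**Estimating $C_N$.** Let $J=\lceil2/\alpha\rceil$. For $1\le k\le J$, let $\hat f_{i,k}$ and $\hat f'_{i,k}$ be the outputs of (2) with parameter $\lambda^{k/J}$. The unprimed and primed estimates use two disjoint blocks of the second half. Admissibility and the first relation in (7) persist when $\lambda$ increases within $(0,1]$, so (8) and (9) apply to all of them. Put $\hat f_{i,0}=0$. Following the combination formula of Smolyak (1963), form

$$
\frac1N\sum_{i=1}^N\sum_{k=1}^J(\hat f_{i,k}-\hat f_{i,k-1})\otimes\hat f'_{i,J+1-k}.
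$$

Let $\hat C$ be its projection onto the Hilbert–Schmidt ball of radius $R^2$. This ball contains $C_N$, so projecting cannot increase the error.

Fix $i$ and write $\bar f_k=\mathbb E\hat f_{i,k}$. Then $\|\bar f_k-f_i\|\le C\lambda^{rk/J}$ for $0\le k\le J$. The bias of the $i$-th summand is

$$
\sum_k(\bar f_k-\bar f_{k-1})\otimes(\bar f_{J+1-k}-f_i)+(\bar f_J-f_i)\otimes f_i,
$$

and each term has norm at most $C\lambda^r$.

Let $v_k=\lambda^{-(1+p)k/J}/n$. The two factors of the $k$-th product are independent and have bounded means. Its variance is thus at most $C(v_k+v_{J+1-k}+v_kv_{J+1-k})$. This is at most $Cv_J$, because $v_kv_{J+1-k}=v_1v_J$ and $v_1\le\lambda^{-\alpha}/n\le1$. Averaging over independent tasks gives the third bound.

**The case $N>\bar N$.** Here $\bar N\ge n\lambda^{-2r-2}$, and the condition on $n$ gives $s\vee\gamma^{-1}\le Cn$. The task covariance $C'$ of the random subset satisfies $\mathbb E\|C'-C_N\|_{HS}^2\le R^4/\bar N$. So Assumption 2 holds for the subset with $\gamma/2$, except with probability at most $4R^4/(\gamma^2\bar N)\le C\lambda^{2r}/\gamma$. Apply the bounds above to the subset, noting that the bound for $\hat C$ did not use richness. Each variance term is then at most $C\lambda^{2r}$. ∎

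### A.3 Proof of Theorem 2

Constants may now depend on $s$ and $\gamma$. First suppose $N_1\le N\le e^{c_2n}$, and take

$$
L=\lceil C_2\log N\rceil,\qquad\lambda=(C_0L/n)^{1/\alpha},\qquad t=(N_1/N)^{1/(4s+3)}.
$$

Then $\lambda\ge N^{-1/2}$ and $\lambda^rt^\rho\ge1/N$. Choose $C_2$ so large that $2^{-L}\le N^{-2}$ and $\lambda^{-d}e^{-L/2}\le N^{-1/2}$. Then choose $c_2$ so small that $\lambda\le1$ and the pilot error in (7) is at most $\eta$. Condition on first halves in $\mathcal G$, which fixes the clusters.

The regression functions of the cluster centers are $\eta$-separated in a ball of radius $R$ in $\mathcal H_s$. There are therefore at most $(1+2R/\eta)^s$ clusters, and each retained cluster has at least $cN$ tasks. Within a cluster, the $f_i$ are within $8\eta=\sqrt\gamma/4$ of one another. At most $N\gamma/(4R^2)$ tasks are discarded.

For the analysis, extend each unused block to an infinite i.i.d. sequence, and define $S_i',b_i'$ from all $J_i$ observations. This changes nothing on the event

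$$
\mathcal B_i=\{J_i\le n',\ S_i'\preceq6M_i\}.
$$

If $J_i\le n'$, then $S_i'$ is dominated by four times the empirical covariance of the block. Lemma 4, (7) and the Poisson bound $\mathbb P(J_i>4\bar n)\le e^{-\bar n}$ therefore give $\mathbb P(\mathcal B_i^c)\le3e^{-L}$.

**Step 1: bias.** Let $W$ be an isometry whose range contains $\mathcal H_s$, and put $G_i=W^*\Sigma_iW$. By Lemma 2 and (7),

$$
\bar w_i:=\mathbb Ew_i(W)=\frac{\det(G_i+\lambda'I)}{\det(W^*M_iW)}\ge(5t/6)^d.
$$

By Cramer's rule, the $k$-th coordinate of $\det(W^*S_i'W+\lambda'I)\,a_i(W)$ is the determinant of $W^*S_i'W+\lambda'I$ with column $k$ replaced by $W^*(b_i'+\lambda'\hat f_i)$. Given $\hat f_i$, this matrix is a constant plus $\bar n^{-1}\sum_{j\le J_i}z_j\tilde z_j^\top$. Here $z_j=W^*\phi(x_j)$, and $\tilde z_j$ is $z_j$ with entry $k$ replaced by $y_j$. So Lemma 2 applies again. Using $WW^*f_i=f_i$,

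$$
\frac{\mathbb E[w_ia_i]}{\bar w_i}=W^*f_i+\lambda'(G_i+\lambda'I)^{-1}W^*(\mathbb E\hat f_i-f_i).
$$

We can write $T_i^mf_i=\Sigma_i^\rho g$ with $\|g\|\le R\lambda^{r-\rho}$. Since $2\rho\le1$, we have $\Sigma_i^{2\rho}\preceq(\lambda')^{2\rho-1}(\Sigma_i+\lambda'I)$, and hence

$$
\|\lambda'(G_i+\lambda'I)^{-1}W^*\Sigma_i^\rho\|^2\le(\lambda')^{2\rho+1}\|(G_i+\lambda'I)^{-1}\|\le(\lambda')^{2\rho}.
$$

Together with (8), this gives

$$
\big\|W\,\mathbb E[w_ia_i]/\bar w_i-f_i\big\|\le R\lambda^rt^\rho+C2^{-L}\le C\lambda^rt^\rho.\tag{10}
$$

**Step 2: fluctuations.** Let $h_i$ stand for $w_i$ or for one coordinate of $w_ia_i$. Summing over retained clusters and these $d+1$ choices, define

$$
\Delta=\frac1N\sum_{\mathcal I,h}\ \sup_{\|W\|\le1}\Big|\sum_{i\in\mathcal I}\big(h_i(W)1_{\mathcal B_i}-\mathbb Eh_i(W)\big)\Big|.
$$

We claim that $\mathbb E\Delta\le C/(\lambda'\sqrt N)$. By (8), (9) and $n\ge\lambda^{-p}$, we have $\mathbb E\|\hat f_i\|^2\le C/\lambda$. For every $W$,

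$$
w_i\le\lambda^{-d}(1+J_i/\bar n)^d,\qquad\|a_i\|\le\sqrt{J_i/(\bar n\lambda')}+\|\hat f_i\|.
$$

The variable $J_i/\bar n$ has bounded moments and is independent of $\hat f_i$. By Cauchy–Schwarz,

$$
\mathbb E|h_i(W)|1_{\mathcal B_i^c}\le C\lambda^{-d}(\lambda')^{-1/2}e^{-L/2}\le C/(\lambda'\sqrt N).
$$

It remains to control the centered sums of $h_i1_{\mathcal B_i}$. On $\mathcal B_i$ we have $W^*S_i'W+\lambda'I\preceq7(W^*S_iW+\lambda I)$, so $w_i\le7^d$. Let $X$ have rows $\bar n^{-1/2}z_j^\top$, and let $y=\bar n^{-1/2}(y_j)_j$, so that $\|y\|\le2$. The vector $a_i$ minimizes $\|y-Xa\|^2+\lambda'\|a-W^*\hat f_i\|^2$. Comparing with $a=0$ gives $\|y-Xa_i\|\le2+\sqrt{\lambda'}\|\hat f_i\|$.

Differentiate in a direction $\dot W$. Then $\|\dot X\|_{HS}=\|(S_i')^{1/2}\dot W\|_{HS}$ and

$$
(X^\top X+\lambda'I)\,\dot a_i=\dot X^\top(y-Xa_i)-X^\top\dot Xa_i+\lambda'\dot W^*\hat f_i.
$$

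The derivative of $\log\det(X^\top X+\lambda'I)$ is $2\operatorname{tr}((X^\top X+\lambda'I)^{-1}X^\top\dot X)$, and the denominator of $w_i$ is treated in the same way. Since $\|(X^\top X+\lambda'I)^{-1}X^\top\|\le(\lambda')^{-1/2}$, we obtain

$$
|\dot h_i|\le C\Big(\frac1{\lambda'}+\frac{\|\hat f_i\|}{\sqrt{\lambda'}}\Big)\|(S_i+S_i')^{1/2}\dot W\|_{HS}+C\|\dot W^*\hat f_i\|.
$$

The set $\{\|W\|\le1\}$ is convex, $\operatorname{tr}(S_i+S_i')\le5$ on $\mathcal B_i$, and $|h_i(0)|\le1$. So $h_i1_{\mathcal B_i}$ satisfies the conditions of Lemma 5 with $\mathbb E\|Z_i\|_{HS}^2\le C/(\lambda')^2$. This proves the claim.

**Step 3: selection.** Suppose all $\mathcal B_i$ hold, and write $\delta=\|\hat P_\perp P\|$. For $W$ as in Step 1, put

$$
\bar f_{\mathcal I}(W)=\sum_{i\in\mathcal I}\bar w_if_i\Big/\sum_{i\in\mathcal I}\bar w_i\in\mathcal H_s.
$$

We have $N^{-1}\sum_{i\in\mathcal I}\bar w_i\ge c_3t^d$. If $\Delta\le c_3t^d/2$, the denominator of $\hat g_{\mathcal I}(W)$ is at least half its mean. Then (10) gives, for all such $W$ and all retained $\mathcal I$,

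$$
\|\hat g_{\mathcal I}(W)-\bar f_{\mathcal I}(W)\|\le\varepsilon:=C(\lambda^rt^\rho+t^{-d}\Delta),
$$

where we take $C\ge1$. Hence $\Psi(\mathcal H_s)\le\varepsilon$ and $\Psi(\hat{\mathcal H})\le2\varepsilon$.

Now take $W$ whose range contains both $\mathcal H_s$ and $\hat{\mathcal H}$. Then $\|\hat P_\perp\bar f_{\mathcal I}(W)\|\le3\varepsilon$. For $i\in\mathcal I$, the vector $f_i-\bar f_{\mathcal I}(W)$ lies in $\mathcal H_s$ and has norm at most $\sqrt\gamma/4$. So $\|\hat P_\perp f_i\|\le3\varepsilon+\sqrt\gamma\,\delta/4$. For discarded tasks, $\|\hat P_\perp f_i\|\le R\delta$. By Assumption 2,

$$
\sqrt\gamma\,\delta\le\Big(\frac1N\sum_i\|\hat P_\perp f_i\|^2\Big)^{1/2}\le3\varepsilon+\frac{\sqrt\gamma\,\delta}4+\frac{\sqrt\gamma\,\delta}2.
$$

Thus $\delta\le C(\lambda^rt^\rho+t^{-d}\Delta)$. This also holds when $\Delta>c_3t^d/2$, because $\delta\le1$. Taking expectations and adding the exceptional events,

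$$
\mathbb E\delta\le C\big(\lambda^rt^\rho+t^{-2s-1}\lambda^{-1}N^{-1/2}\big)+7Ne^{-L}\le C\lambda^rt^\rho.
$$

The last step uses $t^{2s+1+\rho}\ge(N_1/N)^{1/2}\ge\lambda^{-1-r}N^{-1/2}$. This is the first term of the theorem.

**The case $N>e^{c_2n}$.** We may take $c_2$ small enough to serve for $\gamma/2$ as well. Keep a random subset of $\lfloor e^{c_2n}\rfloor$ tasks. As in A.2, it satisfies Assumption 2 with $\gamma/2$, except with probability $Ce^{-c_2n}$. For large $n$ the subset has at least $N_1$ tasks, and the bound just proved is at most $Ce^{-cn}$. Bounded $n$ is covered by enlarging $C$. ∎

### A.4 Proof of Theorem 3

Let $e_0,e_1,\dots$ be the standard basis of $\mathcal H=\ell_2$, and identify $\mathbb R^D$ with $\operatorname{span}(e_1,\dots,e_D)$. For two laws on $\{\pm1\}$ with means $u,u'\in[-\frac12,\frac12]$, we use $\mathrm{KL}\le\chi^2\le\frac43(u-u')^2$.

**Richness.** Each construction has a fixed subspace $U\subset\mathcal H_s$ of dimension $s-1$, with orthonormal basis $(u_l)$. We spread $\lfloor N/2\rfloor$ tasks evenly over $l$, with $X=u_l$, $Y=1$ and $f=u_l$. If $s=1$, these tasks have $X=0$, $Y=0$ and $f=0$. They satisfy Assumptions 3–6 and are the same under all hypotheses. Call the other tasks *free*.

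Suppose at least $N/8$ free tasks have $\|f_i\|\le1$ and $\operatorname{dist}(f_i,U)\ge a$. For a unit vector $v=v_U+v'\in\mathcal H_s$ with $v_U\in U$ and $v'\perp U$, these tasks have $\langle f_i,v\rangle^2\ge\frac12a^2\|v'\|^2-\|v_U\|^2$. Each $u_l$ is used at least $N/(4s)$ times, so

$$
\langle v,C_Nv\rangle\ge\frac{\|v_U\|^2}{4s}+\frac1{8s}\Big(\frac{a^2}2\|v'\|^2-\|v_U\|^2\Big)\ge\frac{a^2}{16s}.\tag{11}
$$

Assumption 2 therefore holds if $a\ge4\sqrt{s\gamma}$. Note that $4\sqrt{s\gamma}\le1/\sqrt8$.

**Tasks with rare inputs.** Fix $D\ge1$, $\bar q\ge1$, $0<a\le\frac12$ and $\lambda>0$ such that $Q:=D\bar q\lambda^\alpha\le\frac12$ and $\bar q\lambda\le D^{-1/p}$. For $q\in[1,\bar q]^D$ and $z\in\mathbb R^D$ with $\|z\|\le\frac12$, define $\mu_{q,z}$ by

$$
X=\begin{cases}\lambda^{(1-\alpha)/2}e_j&\text{with probability }q_j\lambda^\alpha,\quad1\le j\le D,\\ 0&\text{with probability }\sum_j(\bar q-q_j)\lambda^\alpha,\\ e_0&\text{with probability }1-Q,\end{cases}
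$$

and $Y\in\{\pm1\}$ with regression function $f=ae_0+\lambda^rz$.

The eigenvalues are $1-Q$ and the $q_j\lambda$, so Assumption 3 holds. The sum in Assumption 4 equals $q_j^{\alpha-1}$, $0$ or $(1-Q)^{\alpha-1}$, and is at most 2. Also $\|\Sigma^{-r}f\|^2\le4^ra^2+\|z\|^2\le R^2$.

Call an observation *rare* if $X\ne e_0$. The number of rare observations is $\mathrm{Bin}(2n,Q)$. Their positions and the remaining data have a law that does not depend on $(q,z)$. The law of one rare observation is affine in $(q,q\circ z)$, where $\circ$ is the entrywise product. Under a prior on $(q,z)$, the law of $k$ rare observations thus depends only on the moments of $(q,q\circ z)$ up to degree $k$.

**Lemma 1.** *Let $D\ge s$, and let $U\subset\mathbb R^D$ be as in Lemma 3. There is $c_D'>0$ with the following property. For each $b\in\mathbb R^D$ with $\|b\|\le c_D'\varepsilon_s/\sqrt\gamma$, there is a prior on source tasks from $\mathcal P$ under which $\mathcal H_s=U\oplus\operatorname{span}(e_0+b)$. The resulting laws of the source data have pairwise KL divergence at most $1/8$.*

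*Proof.* Take $\bar q=2$, $a=4\sqrt{s\gamma}$ and $\lambda=c\,\varepsilon_s^{1/r}$, with $c$ small depending also on $D$. Let $\theta=ab/\lambda^r$. For small $c_D'$ we have $\|\theta\|\le\theta_0$, so Lemma 3 supplies a prior $\pi_\theta$. Give each free task the law $\mu_{q,z+\theta}$, with $(q,z)\sim\pi_\theta$ independently. Its regression function is $a(e_0+b)+\lambda^rz$, and (11) gives richness.

Compare two values of $b$ on a task with $k$ rare observations. If $k<s$, the conditional laws agree by Lemma 3. If $k\ge s$, couple the priors so that $q$ is the same. Joint convexity then bounds the conditional divergence by $\frac43k\lambda^{2r+1-\alpha}$. Since $k1_{k\ge s}\le k(k-1)\cdots(k-s+1)$, we have $\mathbb E[k1_{k\ge s}]\le2nQ\wedge(2nQ)^s$. The total divergence is therefore at most

$$
C_D\big(nN\lambda^{2r+1}\wedge n^sN\lambda^{2r+1+(s-1)\alpha}\big)\le C_D\,c^{2r+1},
$$

which is at most $1/8$ for small $c$. ∎

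**Part (a), first bound.** Let $V_0,V_1$ be hyperplanes in the span of $s+1$ basis vectors, and suppose the sine of the angle between them is at least $\delta$. Let the target input be uniform on these basis vectors, with labels in $\{\pm1\}$. Let $\ell_j$ be the sum of $\mathcal A(\hat{\mathcal H})$ as $f_T$ runs over an orthonormal basis of $V_j$.

The restriction of $\hat{\mathcal H}$ to the $s+1$ inputs lies in a hyperplane, with some unit normal $\hat w$. Hence $\ell_j\ge\|P_{V_j}\hat w\|/\sqrt{s+1}$. The numerator is the sine of the angle between $\hat w$ and the normal of $V_j$. The triangle inequality for this distance between lines gives $\ell_0+\ell_1\ge\delta/\sqrt{s+1}$.

Apply Lemma 1 with $D=s$ and $b=\pm\delta v$, where $v\in\mathbb R^s$ is a unit normal of $U$ and $\delta=1\wedge c_s'\varepsilon_s/\sqrt\gamma$. The two subspaces have sine $2\delta/(1+\delta^2)\ge\delta$. By Pinsker's inequality, the two laws are within $1/4$ in total variation. So $\mathbb E_0\ell_0+\mathbb E_1\ell_1\ge\frac34\delta/\sqrt{s+1}$, and one of the $2s$ targets gives the bound.

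**Part (a), second bound.** We may assume $N\ge32$, since otherwise the first bound suffices. Let

$$
U=\operatorname{span}(e_1+e_3,\ e_2+e_4,\ e_5,\dots,e_{s+1}),\qquad V_\theta=U\oplus\operatorname{span}(e_1+\theta e_2).
$$

For $q,\theta\in[0,1]$, let $\nu_{q,\theta}$ give mass $(1-q)/2$ to each of the inputs $e_1,e_2$, and mass $q/2$ to each of $e_3,e_4$. Its labels are $\pm1$, with mean $1/2$ at $e_1,e_3$ and $\theta/2$ at $e_2,e_4$.

For $q\in[\frac13,\frac23]$, this task has $f=\frac12(e_1+e_3)+\frac\theta2(e_2+e_4)\in U$. For $q=0$ it has $f=\frac12(e_1+\theta e_2)\in V_\theta$, at distance at least $1/\sqrt8$ from $U$. In both cases there are at most four nonzero eigenvalues, each at least $1/6$, so Assumptions 3–6 hold.

The law $\nu_{q,\theta}^{\otimes2n}$ is a polynomial of degree at most $2n$ in each of $q$ and $\theta$. Lagrange interpolation on an equispaced $(2n+1)\times(2n+1)$ grid of $[\frac13,\frac23]\times[0,1]$ gives

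$$
\nu_{0,\delta}^{\otimes2n}-\nu_{0,0}^{\otimes2n}=\int\nu_{q,\theta}^{\otimes2n}\,d\omega,
$$

where $\omega$ is a signed measure on the grid with total mass zero. The Lagrange basis polynomials and their derivatives are bounded by $e^{Cn}$ on $[0,1]$. So $\omega$ has total variation at most $\delta e^{C'n}$. Take $\delta=e^{-C'n}$, and write $\omega=\omega^+-\omega^-$.

Form one prior by adding a unit mass at $(0,\delta)$ to $\omega^-$ and normalizing. Form another by adding a unit mass at $(0,0)$ to $\omega^+$ and normalizing. Draw the free tasks independently from either prior. The two laws of the data are identical, while the subspaces $V_\delta$ and $V_0$ have sine at least $\delta/2$.

Under one of the priors, the corresponding loss $\ell_j$ is therefore at least $\delta/(4\sqrt{s+1})$ with probability at least $1/2$. Each free task has $q=0$ with probability at least $1/2$. By Hoeffding's inequality and (11), the drawn problem lies in $\mathcal P$ with probability at least $1-e^{-N/16}\ge3/4$. Both events hold with probability at least $1/4$, which proves the bound.

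**Part (b).** Apply Lemma 1 with $b=\delta\sigma$, where $\sigma\in\{\pm1\}^D$ and

$$
\delta=\min\big\{\tfrac14\sqrt{D/n_T},\ (1\wedge c_D')\varepsilon_s/\sqrt D\big\}.
$$

Let $f_T=\frac12(e_0+\delta\sigma)$, with input uniform on $e_1,\dots,e_D$ and labels $\pm1$. For neighboring $\sigma$, the joint laws of all data have divergence at most $\frac18+\frac43n_T\delta^2/D\le\frac12$. Let $H$ be the number of $j$ with $\operatorname{sign}\hat f_T(e_j)\ne\sigma_j$. Then $\mathcal E(\hat f_T)\ge\frac\delta2\sqrt{H/D}\ge\delta H/(2D)$. Assouad's lemma gives $\sup\mathbb E\,\mathcal E(\hat f_T)\ge\delta/8$.

**Part (c), first bound.** Use the family $\mu_{q,z}$ with $p$ in place of $\alpha$. Assumption 4 with exponent $p$ implies it with exponent $\alpha$. Take

$$
\bar q=1,\quad a=\tfrac12,\quad\lambda=c(nN)^{-\frac1{2r+1+p}},\quad D=\lfloor\lambda^{-p}/2\rfloor,\quad U\perp e_0,\dots,e_D.
$$

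Give every free task $z=\sigma/(2\sqrt D)$, with $\sigma\in\{\pm1\}^D$. Neighboring hypotheses have divergence at most $CnN\lambda^{2r+1}/D$, which is at most $1/2$ for small $c$.

Applying $P$ and $C_N$ to $e_0$ shows that each changes by at least $c'\lambda^r\sqrt{H/D}$ in norm between hypotheses at Hamming distance $H$. We may enlarge $\hat{\mathcal H}$ to dimension $s$, and then $\|\hat P_\perp P\|=\|\hat P-P\|$. Assouad's lemma, applied to the hypothesis nearest to $\hat P$ or $\hat C$, bounds both losses below by a constant times $\lambda^r$.

**Part (c), second bound.** For bounded $N$ the first bound suffices, so let $N$ exceed a large constant. Take $M=\lceil\log_2(8N)\rceil$ and

$$
D=1,\quad a=\tfrac12,\quad\bar q=M^2,\quad\lambda^\alpha=1/(4nM^2),\quad U=\operatorname{span}(e_1,\dots,e_{s-1}).
$$

The Lagrange weights at $0$ for the nodes $1,4,\dots,M^2$ are

$$
\omega_k=\prod_{j\ne k}\frac{j^2}{j^2-k^2}=\frac{2(-1)^{k-1}(M!)^2}{(M-k)!\,(M+k)!}.
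$$

They satisfy $\sum_k\omega_k=1$, $\sum_k\omega_kk^{2l}=0$ for $1\le l<M$, and $\|\omega\|_1\le2M$. Under hypothesis $\pm$, each free task independently takes $(q,z)=(k^2,\pm\frac12\operatorname{sign}\omega_k)$ with probability $|\omega_k|/\|\omega\|_1$.

The moments of $(q,qz)$ of degree below $M$ agree under the two hypotheses: those even in $z$ are equal, and those odd in $z$ vanish. The laws of the data thus differ only when some task has at least $M$ rare observations. This has probability at most $N(2nQ)^M\le1/8$.

On the other hand, $\langle e_0,C_Ne_1\rangle=\frac{\lambda^r}{2N}\sum_iz_i$ and $\pm\mathbb Ez_i\ge1/(4M)$. By Chebyshev's inequality, $\pm\langle e_0,C_Ne_1\rangle\ge\lambda^r/(32M)$ with probability at least $7/8$. Under one hypothesis, $\pm\langle e_0,\hat Ce_1\rangle\le0$ with probability at least $7/16$. The error is then at least $\lambda^r/(32M)$ with probability at least $1/4$, which gives the claim. ∎

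## B Auxiliary Results

**Lemma 2 (Dereziński et al., 2020).** *Let $A$ be a fixed $d\times d$ matrix, and let $Z_j$ be i.i.d. bounded matrices of rank at most one. If $J\sim\mathrm{Poisson}(\bar n)$ is independent of them, then $\mathbb E\det(A+\sum_{j\le J}Z_j)=\det(A+\bar n\,\mathbb EZ_1)$.*

*Proof.* Write the determinant as a symmetric $d$-linear form evaluated at $d$ copies of its argument. The form vanishes whenever a rank-one matrix is repeated. After expansion, only terms with distinct $Z_j$ remain. Now use independence and $\mathbb E[J(J-1)\cdots(J-k+1)]=\bar n^k$. ∎

**Lemma 3.** *Let $D\ge s$. Let $U\subset\mathbb R^D$ consist of the values at $1,\dots,D$ of polynomials of degree at most $s-2$, with $U=\{0\}$ if $s=1$. Put $U_0=\{z\in U:\|z\|\le\frac14\}$. There are $\theta_0\in(0,\frac14]$ and probability measures $\pi_\theta$ on $[1,2]^D\times U_0$, indexed by $\theta\in\mathbb R^D$ with $\|\theta\|\le\theta_0$, with the following property. For $(q,z)\sim\pi_\theta$, neither the law of $q$ nor any moment of $(q,q\circ(z+\theta))$ of degree at most $s-1$ depends on $\theta$.*

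*Proof.* Let $\mathcal Q\subset[1,2]^D$ be a product grid with $s$ values per coordinate. Let $\mathcal F$ be the finite-dimensional space of functions on $\mathcal Q\times\mathbb R^D$ of the form $\psi(q)+\Pi(q,q\circ z)$, where $\psi$ is arbitrary and $\Pi$ is a polynomial of degree at most $s-1$.

We claim that a member of $\mathcal F$ vanishing on $\mathcal Q\times U_0$ is zero. Absorb the monomials in $q$ alone into $\psi$. Setting $z=0$ then gives $\psi=0$. Next write

$$
\Pi(q,q\circ z)=\sum_{|\beta|\le s-1}q^\beta\,\Pi_\beta(z),
$$

where $\Pi_\beta$ involves only the coordinates $z_j$ with $\beta_j>0$. The monomials $q^\beta$ are linearly independent on $\mathcal Q$, so each $\Pi_\beta$ vanishes on $U_0$. By polynomial interpolation, the projection of $U_0$ on any set of at most $s-1$ coordinates has nonempty interior. Hence $\Pi_\beta=0$, proving the claim.

There is therefore a finite set $\mathcal Z\subset\mathcal Q\times U_0$ whose evaluation functionals form a basis of the dual of $\mathcal F$. Let $\pi_0$ be uniform on $\mathcal Z$. For small $\theta$, the evaluations at the points $(q,z+\theta)$ still form a basis. So there are unique weights $\pi_\theta$, continuous in $\theta$, such that

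$$
\sum_{\mathcal Z}\pi_\theta(q,z)\,g(q,z+\theta)=\sum_{\mathcal Z}\pi_0(q,z)\,g(q,z)\qquad\text{for all }g\in\mathcal F.
$$

They are positive for small $\theta$, and they sum to one because $1\in\mathcal F$. ∎

**Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose laws indexed by $\sigma\in\{\pm1\}^D$ have KL divergence at most $1/2$ between neighbors. Then every estimator of $\sigma$ has expected Hamming error at least $D/4$ under some $\sigma$.

## C Concentration Inequalities

For $n$ independent centered random vectors in a Hilbert space, each of norm at most $b$, Pinelis (1994, Theorem 3.5) gives

$$
\mathbb P\Big(\Big\|\frac1n\sum_jX_j\Big\|\ge u\Big)\le2e^{-nu^2/(2b^2)}.\tag{12}
$$

**Lemma 4.** *Let $(\lambda,L)$ be admissible, and let $S$ be the empirical covariance of $k\ge n/4$ observations from a source task. With probability at least $1-2e^{-L}$, we have $\frac45\Sigma_\lambda\preceq S+\lambda I\preceq\frac65\Sigma_\lambda$.*

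*Proof.* We use the matrix Bernstein bound of Hsu et al. (2012). Let $X_j$ be i.i.d., centered and symmetric, with $\|X_j\|\le b$, $\|\mathbb EX_j^2\|\le v$ and $\operatorname{tr}\mathbb EX_j^2\le v\bar d$. Then the top eigenvalue of their average over $k$ terms exceeds $\sqrt{2v\tau/k}+b\tau/(3k)$ with probability at most $\bar d\tau/(e^\tau-\tau-1)$. The bound passes to Hilbert–Schmidt operators through increasing finite-dimensional compressions.

Apply it to $X_j=\pm\Sigma_\lambda^{-1/2}(\phi(x_j)\otimes\phi(x_j)-\Sigma)\Sigma_\lambda^{-1/2}$. By (5) we may take $b=v=(1\vee k_\alpha^2)\lambda^{-\alpha}$ and $\bar d=1/\lambda\le2^L$. With $\tau=4L$, each sign fails with probability at most $e^{-L}$. For large $C_0$, the deviation is at most $1/5$. ∎

**Lemma 5.** *Let $h_i$, $i\in\mathcal I$, be at most $N$ independent random functions on $\{W:\mathbb R^d\to\mathcal H,\ \|W\|\le1\}$. Suppose $|h_i(0)|\le1$ and $|h_i(W)-h_i(W')|\le\|Z_i(W-W')\|_{HS}$ for random finite-rank operators $Z_i$. Then*

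$$
\mathbb E\sup_W\Big|\sum_i(h_i(W)-\mathbb Eh_i(W))\Big|\le2\sqrt N+6d\Big(\sum_i\mathbb E\|Z_i\|_{HS}^2\Big)^{1/2}.
$$

*Proof.* Let $\epsilon_i$ be independent random signs. Symmetrization bounds the left side by

$$
2\sqrt N+4\,\mathbb E\sup_W\sum_i\epsilon_i(h_i(W)-h_i(0)).
$$

Under the stated Lipschitz condition, the vector contraction inequality of Maurer (2016) bounds the last expectation by $\sqrt2\,\mathbb E\sup_W\sum_i\langle\Xi_i,Z_iW\rangle_{HS}$. Here the $\Xi_i$ have independent sign entries in orthonormal bases of the ranges of the $Z_i$. Finally, $\|W\|_{HS}\le\sqrt d$ and $\mathbb E\|\sum_iZ_i^*\Xi_i\|_{HS}^2=d\sum_i\mathbb E\|Z_i\|_{HS}^2$. Cauchy–Schwarz completes the proof. ∎
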